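\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Some}{\mathsf{Some}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Paths}{\mathsf{Paths}}
\newcommand{\Traces}{\mathsf{Traces}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dist}{\mathsf{dist}}
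\newcommand{\RIEF}{\textsf{RIEF}}
\newcommand{\RIAF}{\textsf{RIAF}}
\newcommand{\RITP}{\textsf{RITP}}

\title{Beyond Integer-Complete Synthesis\\ for Parametric Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time systems must often be verified before their timing constants are
fixed. Parametric timed automata (PTAs) model these constants as parameters, and
synthesis asks for the valuations that make the system correct. Exact synthesis
is impossible in general. For bounded PTAs, André, Lime and Roux proposed
terminating algorithms designed to find all the integer solutions.
We give terminating algorithms with stronger guarantees, for any number of
clocks and parameters.
For reachability in bounded PTAs and any $k$, we compute exactly the valuations
$v$ that enable a path to the target and lie in the convex hull of the integer
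valuations where this path has total timing error at most~$k$. The case $k=0$
implies integer completeness. Larger values capture infinite unions of path
constraints that no finite set of paths yields. We also compute inner and outer
approximations for unavoidability in bounded PTAs.
For the preservation of finite traces, assume that an edge is determined by its
source, action and target. If the PTA is bounded, we compute the exact solution
outside an explicit set of arbitrarily small volume that contains no integer
valuation. If the invariants bound the clocks that are tested from above, we
compute the entire solution, even for unbounded parameters.
Finally, we show that no such volume guarantee is possible for reachability, for
unavoidability, or for traces preservation without the assumption on edges.
\end{abstract}

\section{Introduction}

Whether a real-time system behaves correctly depends on its delays, periods and
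timeouts. Timed automata~\cite{AD94} support automatic verification once these
constants are known. Parametric timed automata (PTAs)~\cite{AHV93} leave some of
them open, so that one can ask which values are suitable. The natural form of an
answer is a finite union of polyhedra, which also tells the designer how far
each constant may move.

Most questions about PTAs are undecidable, so a synthesis algorithm that always
terminates must in general miss some solutions. The issue is which solutions it
can promise to find. André, Lime and Roux~\cite{ALR26} proposed \emph{integer
completeness}: over a bounded parameter domain, the result may be dense and must
contain every integer solution. This promise concerns finitely many points. Our
aim is to extend it, where possible to almost the whole domain.

\subsection{Related work}

The existence of a valuation that reaches a given location is
undecidable~\cite{AHV93}. This holds even for one bounded rational
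parameter~\cite{Mil00} and, as shown recently, for two clocks and two unbounded
integer parameters~\cite{TW26}.

For bounded integer parameters, symbolic synthesis is available for reachability
and unavoidability~\cite{JLR15} and for LTL~\cite{BBBC16}. The closest work to
ours is~\cite{ALR26}. Its algorithms \RIEF{}, \RIAF{} and \RITP{} address
reachability, unavoidability and traces preservation. They return dense sets,
and they terminate thanks to integer hulls and an extrapolation. Finer
extrapolations are given in~\cite{AA22}; they make exact synthesis terminate on
more models, though not on all bounded ones.

Traces preservation originates in the inverse method~\cite{ACEF09}.
In~\cite{ALM20}, where traces are those of maximal runs, the existence of a
second valuation with the same traces is proved undecidable. That paper also
gives a synthesis semi-algorithm for deterministic PTAs, and decidability
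results for one clock and for two one-parameter subclasses. Preservation under
specific perturbations, namely enlarging or shrinking the guards, is studied
in~\cite{San11,SBM14}.

We use several known ideas. Reading the feasibility of a path off the cycles of
a graph is classical; see~\cite{AGJK19} for a logical treatment. Limitedness
arguments were applied to the sampling of timed automata in~\cite{AKY10}. We
also use digitisation~\cite{HMP92}, reweighting by potentials~\cite{Joh77}, and
an enumeration in the style of Valk and Jantzen~\cite{VJ85}.

\subsection{Contribution}

The \emph{error} of a path at a valuation is the least total amount by which its
clock constraints must be violated in order to execute it. Our main technical
result (Theorem~\ref{thm:acc}) concerns a regular set of paths whose error is
bounded at each rational point of a polyhedron. Within that polyhedron, the
union of the parameter constraints of all these paths is a finite union of
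polyhedra, and it can be computed. We derive the following results.

\begin{enumerate}
\item \emph{Reachability in bounded PTAs} (Theorem~\ref{thm:EF}).
Let $H_k(\pi)$ be the convex hull of the integer valuations at which the path
$\pi$ has error at most~$k$. For each $k$, we compute the set $K_k$ of the
valuations $v$ that enable a path $\pi$ to the target with $v\in H_k(\pi)$.
Already $K_0$ is integer-complete. The sets $K_k$ increase to the full solution,
and a single $K_k$ may need infinitely many paths. We also compute an outer
approximation that is exact on integers.

\item \emph{Unavoidability in bounded PTAs} (Theorem~\ref{thm:AF}).
We compute inner and outer approximations that agree at every valuation $v$ all
of whose feasible paths satisfy $v\in H_k(\pi)$. This includes all integer
valuations.

\item \emph{Preservation of finite traces} (Theorem~\ref{thm:TP}).
Assume that no two edges share their source, action and target. For a bounded
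PTA and any rational $\delta\in(0,1]$, we compute the exact solution among the
valuations at which no lower bound on a clock lies in $(0,\delta)$. The
remaining set has volume $O(\delta)$ and no integer point. For \emph{tame} PTAs,
which include those whose invariants bound all clocks, we compute the entire
solution, and the parameters may be unbounded.

\item \emph{Limits} (Section~\ref{sec:limits}).
For reachability, for unavoidability, and for traces preservation without the
assumption on edges, no algorithm can always classify a set of positive volume.
Three clocks and one bounded parameter suffice for this.
\end{enumerate}

To our knowledge, neither Theorem~\ref{thm:acc} nor the guarantees in items 1--3
were known. These are computability results: we give no complexity bound and no
implementation.

\subsection{Comparison with~\cite{ALR26}}

For reachability and unavoidability, we keep the hypotheses of~\cite{ALR26}, and
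our guarantees for $k=0$ imply its soundness and integer completeness. The
output of \RIEF{} is a finite union of path constraints, so it is contained in
$K_k$ for large~$k$. In Example~\ref{ex:EF}, $K_2$ is the exact solution, which
\RIEF{} returns under no rescaling of the constants.

The largest gain is for traces preservation. Under the assumptions above,
integer completeness becomes completeness up to any volume, or full
completeness. Moreover, Example~\ref{ex:RITP} shows that \RITP{}, as printed,
can return incorrect non-integer valuations. Our proofs use no result
of~\cite{ALR26}.

Finally, the conclusion of~\cite{ALR26} suggests computing good and bad
valuations with an arbitrarily small unknown set between them. Items 3 and~4
answer this question for all three problems when size is measured by volume.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:acc} shows how to
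handle a regular set of paths at once. Section~\ref{sec:algos} gives the
synthesis algorithms, and Section~\ref{sec:limits} proves their limits.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Clocks, parameters and constraints}

We fix a finite set $X$ of clocks and $n\ge1$ parameters. A \emph{valuation} is
a point of $\R_{\ge0}^n$. A \emph{term} is an affine function of the parameters
with integer coefficients. A clock constraint is a conjunction of \emph{upper
atoms} $x<f$, $x\le f$ and \emph{lower atoms} $x>f$, $x\ge f$, where $x\in X$
and $f$ is a term. An equality stands for two atoms. A \emph{lower-bound term}
is a term that occurs in a lower atom.

A \emph{convex polyhedron} is defined by finitely many linear inequalities with
rational coefficients, strict or not. A \emph{polyhedral set} is a finite union
of convex polyhedra. Polyhedral sets are effectively closed under Boolean
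operations and projection, and the rational points of such a set are dense in
it. We write $\Conv$ for the convex hull.

\subsection{Parametric timed automata}

\begin{definition}
A PTA $\A$ has finitely many locations, one of them initial, each with a clock
constraint called its invariant. It has finitely many edges, each with a source,
a guard (a clock constraint), an action, a set of clocks to reset and a target.
Its parameter domain is a convex polyhedron $D\subseteq\R_{\ge0}^n$. The PTA is
\emph{bounded} if $D$ is a product of closed intervals with endpoints in~$\N$.
\end{definition}

A valuation $v\in D$ turns $\A$ into an automaton $v(\A)$ with the usual
dense-time semantics. A run starts in the initial location with all clocks
at~$0$. We assume that this state satisfies the invariant for all $v\in D$. Each
step of a run is a delay followed by an edge, and invariants must hold
throughout. A run is \emph{maximal} if it is infinite or admits no further step.

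A \emph{path} is a finite sequence $\pi=e_1\cdots e_m$ of consecutive edges from
the initial location, and $|\pi|=m$. It is \emph{feasible at} $v$ if some run of
$v(\A)$ follows it. We write $\Paths(v)$ for the set of such paths, and
$\Val(\pi)$ for the set of $v\in D$ at which $\pi$ is feasible. For a set $N$ of
paths, let
\[
\Some(N)=\bigcup_{\pi\in N}\Val(\pi),\qquad
\All(N)=D\cap\bigcap_{\pi\in N}\Val(\pi).
\]
A set of paths is \emph{regular} if it is a regular language over the edges.
Such sets are given by finite automata.

The \emph{trace} of a path is its sequence of locations and actions. As
in~\cite{ALR26}, $\Traces(v)$ is the set of traces of all finite runs
of~$v(\A)$. Two distinct edges are \emph{twins} if they have the same source,
action and target. In a PTA without twins, a trace determines its path. The
deterministic PTAs of~\cite{ALM20} have no twins.

\begin{example}\label{ex:running}
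Our running example has clocks $x,y$ and one parameter $p\in[0,1]$. The initial
location $\ell_0$ has invariant $x\le p\wedge y\le1$ and an unguarded loop $a$
that resets~$x$. An edge $b$ with guard $y\ge1\wedge x\le1-3p$ leads to a
location~$\ell_1$. The paths $a^j$ are always feasible. The path $a^jb$ is
feasible iff $p\le\frac13$ and $jp+\min(p,1-3p)\ge1$. Hence $\Val(a^jb)$ is
empty for $j\le2$, and equals $[\frac1{j+1},\frac13]$ for $j\ge3$. So $\ell_1$
is reachable iff $p\in(0,\frac13]$.
\end{example}

\subsection{Computation problems}

Given a set $G$ of locations, \emph{reachability} synthesis asks for the
valuations at which some run visits~$G$. \emph{Unavoidability} synthesis asks
for those at which every maximal run does. Given a rational $v_0\in D$,
\emph{traces preservation} synthesis asks for the $v$ with
$\Traces(v)=\Traces(v_0)$.

As in~\cite{ALR26}, solutions are sought among rational valuations; real ones
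are convenient for geometric arguments. A polyhedral set $K\subseteq D$ is
\emph{sound} if all its rational points are solutions. It is
\emph{integer-complete} if it contains all integer solutions. A pair $(K,K')$ of
polyhedral subsets of $D$ is \emph{sound} if $K$ is sound and no rational point
of $K'$ is a solution. Its \emph{unknown set} is $D\setminus(K\cup K')$.

\subsection{Known results}

The first property follows from the region construction.

\begin{property}[\cite{AD94}]\label{p:region}
For rational $v$, the sets $\Paths(v)$ and $\Traces(v)$ are effectively regular.
If $\Paths(v)$ is infinite, then $v(\A)$ has an infinite run.
\end{property}

A \emph{distance automaton} is a nondeterministic finite automaton whose
transitions have costs in~$\N$. The distance of an accepted word is the least
total cost of an accepting run on it.

\begin{property}[\cite{Has82,Leu91}]\label{p:limited}
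It is decidable whether the distances of the words accepted by a given distance
automaton are bounded.
\end{property}

For finite sets $F$ and $J$, order $\Omega=F\times\N^J$ by $(q,c)\le(q',c')$ iff
$q=q'$ and $c\le c'$ componentwise. A \emph{down-set} is a downward closed
subset. By Dickson's lemma, a down-set $U$ is described by the finite set
$\min(\Omega\setminus U)$, and there is no infinite strictly decreasing chain of
down-sets. Maclagan~\cite[Theorem~1.2]{Mac01} shows that the upward closed
subsets of $\N^r$ contain no infinite antichain for inclusion. Since $\Omega$
embeds in $\N^{F}\times\N^J$ by sending $q$ to a unit vector, we obtain:

\begin{property}\label{p:wqo}
Every infinite sequence $U_0,U_1,\dots$ of down-sets of $\Omega$ has indices
$i<j$ with $U_i\subseteq U_j$.
\end{property}

\section{Accelerating regular sets of paths}\label{sec:acc}

In Example~\ref{ex:running}, the solution is polyhedral, but no finite set of
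paths produces it. This section shows how to compute such infinite unions.

\subsection{The error of a path}

A \emph{timing} of $\pi=e_1\cdots e_m$ is a sequence of reals
$0=t_0\le t_1\le\dots\le t_m$, where $t_j$ is the date of~$e_j$. Step $j$ checks
the atoms of the source invariant and of the guard of $e_j$ before the reset,
and those of the target invariant after it.

We record these checks in a directed multigraph on $\{0,\dots,m\}$. An
\emph{arc} $i\to j$ of weight $f$ stands for the inequality $t_j-t_i\le f(v)$,
or $t_j-t_i<f(v)$ if the arc is \emph{strict}. Suppose that step $j$ checks an
atom with term $f$, whose clock was last reset at step $i\le j$ (with $i=0$ if
it never was). An upper atom gives an arc $i\to j$ of weight~$f$. A lower atom
gives an arc $j\to i$ of weight~$-f$. The arc is strict iff the atom is. Step
$j$ also gives a non-strict arc $j\to j-1$ of weight~$0$.

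Invariants are convex, so $\pi$ is feasible at $v$ iff some timing satisfies all
the arcs. In particular, $\Val(\pi)$ is a computable convex polyhedron.

\begin{definition}[error]
The error of a timing $t$ of $\pi$ at a valuation $u$ is
\[
\sum_{\text{arcs } i\to j\text{ of weight } f}\max\bigl(0,\;t_j-t_i-f(u)\bigr).
\]
Its infimum over all timings is $\err(\pi,u)$. A set $N$ of paths has
\emph{bounded error on} $Q\subseteq D$ if, for each rational $u\in Q$, the set
$\{\err(\pi,u)\mid\pi\in N\}$ is bounded.
\end{definition}

The error ignores strictness. It is $0$ when $\pi$ is feasible at $u$, and it
does not increase when $\pi$ is replaced by a prefix.

\begin{lemma}\label{lem:error}
\begin{enumerate}
\item The function $u\mapsto\err(\pi,u)$ is convex.
\item For an integer valuation $z$ and $k\in\N$, the set
$N_{z,k}=\{\pi\mid\err(\pi,z)\le k\}$ is effectively regular.
\end{enumerate}
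\end{lemma}

\begin{proof}
The error of a timing is jointly convex in $(t,u)$, and the timings form a
convex set. This gives~(1).

For~(2), take a timing $t$, draw $\xi$ uniformly in $[0,1)$, and consider the
timing $t'_i=\lfloor t_i+\xi\rfloor$. Each $t'_j-t'_i$ is the floor or the
ceiling of $t_j-t_i$, and its mean is $t_j-t_i$. As $f(z)$ is an integer, the
function $s\mapsto\max(0,s-f(z))$ is affine between consecutive integers. So the
mean error of $t'$ equals the error of~$t$. Integer timings have errors in $\N$,
hence one of them attains $\err(\pi,z)$.

Let $B=k+1+\max_f|f(z)|$, where $f$ ranges over the terms of~$\A$. A clock of
value at least $B$ contributes $0$ in a lower atom, and more than $k$ in an
upper atom. A finite automaton can therefore guess delays in $\{0,\dots,B\}$ and
store the location, the clocks truncated at $B$, and the error so far. It
rejects when this error exceeds~$k$.
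\end{proof}

\subsection{Circulations}

A \emph{circulation} of $\pi$ is a possibly empty set of arcs in which the
in-degree and out-degree of each vertex are both $0$ or both~$1$. Its weight is
the sum of the weights of its arcs, and it is strict if one of its arcs is. It
is \emph{violated at} $v$ if its weight at $v$ is negative, or if that weight is
zero and the circulation is strict.

\begin{lemma}\label{lem:circ}
\begin{enumerate}
\item A path is feasible at $v\in D$ iff none of its circulations is violated
at~$v$.
\item Every circulation of $\pi$ has weight at least $-\err(\pi,u)$ at~$u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any timing, the differences $t_j-t_i$ sum to zero over a circulation. This
gives~(2) and the direct implication of~(1). Conversely, suppose that no
circulation is violated at~$v$. Decrease the weights of the strict arcs by an
amount so small that no simple cycle becomes negative. Shortest distances from
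an added source then satisfy all the arcs, the strict ones strictly. We
translate them so that $t_0=0$.
\end{proof}

\begin{lemma}\label{lem:aut}
Given a non-empty regular set $N$ of paths, one can build a finite automaton
$\B(N)$ for $N$, with one initial state, with transitions weighted by terms and
with some final states marked strict, such that:
\begin{enumerate}
\item the accepting runs on $\pi\in N$ correspond to the circulations of $\pi$,
with the same weight and strictness;
\item every state lies on an accepting run.
\end{enumerate}
\end{lemma}

\begin{proof}
After $j$ steps, call a vertex \emph{live} if it is $j$ or the last reset of
some clock. There are at most $|X|+1$ live vertices, and later arcs touch no
other vertex of $\{0,\dots,j\}$. The automaton stores the state of a
deterministic automaton for $N$, the live vertices (named by their roles), their
in- and out-degrees in the arcs chosen so far, and whether a strict arc has been
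chosen.

On reading an edge, it creates a vertex and chooses a subset of the arcs of that
step. The transition carries their total weight. No degree may exceed $1$, and a
vertex that ceases to be live must have equal in- and out-degree. A state is
final if the automaton for $N$ accepts and every live vertex has equal in- and
out-degree. Finally, we delete the useless states.
\end{proof}

Intersections are now easy, with no assumption on the error.

\begin{proposition}\label{prop:all}
For every regular set $N$ of paths, $\All(N)$ is a computable convex polyhedron.
\end{proposition}

\begin{proof}
Assume $N\ne\emptyset$. By Lemmas~\ref{lem:circ} and~\ref{lem:aut}, a valuation
$v\in D$ is in $\All(N)$ iff no accepting run of $\B(N)$ is violated at~$v$.
This holds iff every simple cycle of $\B(N)$ has non-negative weight at $v$ and
no accepting run without a repeated state is violated. Indeed, a negative cycle
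can be iterated inside an accepting run until that run is violated. If there is
no negative cycle, erasing the cycles of a violated run keeps its final state
and does not increase its weight. We are left with finitely many linear
inequalities.
\end{proof}

\subsection{Unions of bounded error}

\begin{theorem}[acceleration]\label{thm:acc}
Let $\A$ be a PTA, bounded or not. Let $N$ be a regular set of paths with
bounded error on a polyhedral set $Q\subseteq D$.
\begin{enumerate}
\item The set $Q\cap\Some(N)$ is polyhedral, and is computable from $\A$, $N$
and~$Q$.
\item One can compute $d\in\N$ such that, for all $v\in Q$, if a path of $N$ of
length at least $d$ is feasible at $v$, then infinitely many paths of $N$ are.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the convex parts of $Q$ separately and take the largest~$d$. So assume
that $Q$ is convex and that $Q$ and $N$ are non-empty. Let $\B=\B(N)$, and let
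$F$ be its set of final states.

\medskip\noindent\emph{Step 1: non-negative costs.}
We view a term as a linear form on $\R^{n+1}$, whose value at $(v,1)$ is~$f(v)$.
From the vertices and rays of the closure of $Q$, compute integer generators
$g_1,\dots,g_s$ of the closed cone spanned by $Q\times\{1\}$.

Each cycle of $\B$ has non-negative weight at each rational $u\in Q$. Otherwise,
iterating it would give circulations of paths of $N$ with arbitrarily low weight
at $u$, against Lemma~\ref{lem:circ}(2). By density and linearity, each cycle
has non-negative weight at each~$g_i$.

We can therefore compute the least weight $\mu_i(q)$ at $g_i$ of a run from the
initial state to~$q$. It is an integer, and it is $0$ for the initial state.
Give a transition from $q$ to $q'$ of weight $f$ the \emph{$i$-th cost}
\[
f(g_i)+\mu_i(q)-\mu_i(q')\in\N .
\]
If a run from the initial state to $q$ has total $i$-th cost $c_i$, its weight
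at $g_i$ is $c_i+\mu_i(q)$.

\medskip\noindent\emph{Step 2: feasibility as avoidance of a finite set.}
Every $v\in Q$ can be written as
\begin{equation}\label{eq:lambda}
(v,1)=\sum_{i\in J}\lambda_i g_i,\qquad \lambda_i>0\text{ for all }i\in J,
\end{equation}
for some non-empty $J\subseteq\{1,\dots,s\}$. There are finitely many $J$, so we
fix one and prove both claims for the $v\in Q$ of this form.

Let $\Omega=F\times\N^J$. The \emph{outcome} of an accepting run is the pair
$(q,c)\in\Omega$ of its final state and its total costs. Under~\eqref{eq:lambda},
the weight of the run at $v$ is $\sum_{i\in J}\lambda_i(c_i+\mu_i(q))$. Let
$V(\lambda)$ be the set of $(q,c)\in\Omega$ for which this sum is negative, or
is zero with $q$ strict. It is a down-set, and it is \emph{finite} because all
the $\lambda_i$ are positive.

A path \emph{avoids} a subset of $\Omega$ if no accepting run on it has its
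outcome in that subset. By Lemma~\ref{lem:circ}(1), a path of $N$ is feasible at
$v$ iff it avoids~$V(\lambda)$.

Let $N_{\ge d}$ be the set of paths of $N$ of length at least~$d$. Let $\UU_d$
be the family of the down-sets $U$ such that each finite subset of $U$ is
avoided by some path of~$N_{\ge d}$. Let $\UU_\infty=\bigcap_d\UU_d$. These
families are closed under taking smaller down-sets, and
$\UU_0\supseteq\UU_1\supseteq\cdots$. Since $V(\lambda)$ is finite,
\begin{equation}\label{eq:avoid}
v\in\Some(N_{\ge d})\iff V(\lambda)\in\UU_d .
\end{equation}

\medskip\noindent\emph{Step 3: membership in $\UU_d$ and in $\UU_\infty$ is
decidable.}
Let $U$ be a down-set. For $\pi\in N$, let $\dist_U(\pi)$ be the least value of
$\sum_{i\in J}c_i$ over the accepting runs on $\pi$ whose outcome $(q,c)$ is
in~$U$. It is $\infty$ if there is no such run.

This function is computed by a distance automaton. Indeed, let $B$ exceed all
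the coordinates that occur in $\min(\Omega\setminus U)$. Whether $(q,c)\in U$
depends only on $q$ and on $c$ truncated at~$B$. We add the truncated vector to
the states of $\B$, accept according to $U$, and charge each transition the sum
of its costs over~$J$.

The sets $\{(q,c)\in U\mid\sum_i c_i\le r\}$, for $r\in\N$, are finite, and each
finite subset of $U$ lies in one of them. Hence $U\in\UU_d$ iff, on $N_{\ge d}$,
the function $\dist_U$ takes the value $\infty$ or arbitrarily large finite
values. The first case is a non-inclusion of regular languages. The second is
decided by Property~\ref{p:limited}, after a product with an automaton
for~$N_{\ge d}$.

Likewise, $U\in\UU_\infty$ iff $\min(|\pi|,\dist_U(\pi))$ is unbounded on~$N$.
This is the distance in the disjoint union of the automaton above and an
automaton for $N$ with unit costs. So Property~\ref{p:limited} applies again.

\medskip\noindent\emph{Step 4: a finite basis of $\UU_d$ is computable.}
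A \emph{basis} is a finite list $U_1,\dots,U_r\in\UU_d$ such that every member
of $\UU_d$ is contained in some~$U_j$.

A basis exists. The union of a non-empty chain in $\UU_d$ is in $\UU_d$, because
each of its finite subsets lies in one member of the chain. So every member of
$\UU_d$ is contained in a maximal one. The maximal members form an antichain,
which is finite by Property~\ref{p:wqo}.

We can also recognise a basis. A list $U_1,\dots,U_r\in\UU_d$ fails to be one
iff there are $\omega_j\in\min(\Omega\setminus U_j)$, for $1\le j\le r$, such
that the downward closure of $\{\omega_1,\dots,\omega_r\}$ is in~$\UU_d$.
Indeed, such a closure is contained in no~$U_j$. Conversely, a member of $\UU_d$
contained in no $U_j$ contains a minimal element of each $\Omega\setminus U_j$,
and hence their downward closure. There are finitely many choices of the
$\omega_j$, and Step~3 tests each of them.

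Now enumerate all down-sets through their finite descriptions, keep those in
$\UU_d$, and stop as soon as the list is a basis. This terminates, since all the
maximal members are eventually listed.

\medskip\noindent\emph{Step 5: conclusion.}
Let $U_1,\dots,U_r$ be a basis of~$\UU_0$. By~\eqref{eq:avoid}, $v\in\Some(N)$
iff $V(\lambda)\subseteq U_j$ for some~$j$. This inclusion says that no element
of $\min(\Omega\setminus U_j)$ is in $V(\lambda)$, which is a finite conjunction
of linear inequalities in~$\lambda$. We add~\eqref{eq:lambda} and $v\in Q$, and
eliminate~$\lambda$. This proves~(1).

For~(2), the sequence $(\UU_d)$ is eventually constant. Otherwise, choose
$W_d\in\UU_d\setminus\UU_{d+1}$ for infinitely many~$d$. Property~\ref{p:wqo}
gives $d<d'$ with $W_d\subseteq W_{d'}$. Then
$W_d\in\UU_{d'}\subseteq\UU_{d+1}$, a contradiction. So $\UU_d=\UU_\infty$ for
some~$d$. We find such a $d$ by testing, for $d=0,1,\dots$, whether all members
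of a basis of $\UU_d$ are in~$\UU_\infty$. By~\eqref{eq:avoid}, if
$v\in\Some(N_{\ge d})$, then $v\in\Some(N_{\ge d'})$ for every~$d'$.
\end{proof}

\subsection{Appending an edge}

To certify that a valuation enables no path outside $N$, we must examine the
paths that leave $N$ by their last edge. For an edge $e$, let $Ne$ be the set of
paths of the form $\pi e$ with $\pi\in N$. One edge can add an unbounded error,
if it compares a large clock with an upper bound. We give two ways to control
this.

Let $X_e$ be the set of clocks that occur in an upper atom of the guard of $e$
or of its source invariant, together with those that occur in an upper atom of
its target invariant and are not reset by~$e$.

\begin{definition}[tame PTA]
A PTA is \emph{tame} if for each rational $u\in D$ there is a bound $b$ with the
following property. Whenever $\pi\in\Paths(u)$ and $\pi e$ is a path, some run
of $u(\A)$ along $\pi$ ends with all the clocks of $X_e$ at most~$b$.
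\end{definition}

A sufficient syntactic condition is that, for each edge $e$, every clock of
$X_e$ occurs in an upper atom of the source invariant of~$e$. The running
example satisfies it.

\begin{definition}[separated valuations]
For a rational $\delta\in(0,1]$, let
\[
D_\delta=\{v\in D\mid f(v)\le0\text{ or }f(v)\ge\delta
\text{ for every lower-bound term }f\}.
\]
\end{definition}

\begin{lemma}\label{lem:volume}
The set $D_\delta$ is polyhedral and contains every integer valuation of~$D$. If
$\A$ is bounded, has $s$ lower-bound terms, and the sides of $D$ have length at
most $w\ge1$, then $D\setminus D_\delta$ has volume at most $s\,w^{n-1}\delta$.
\end{lemma}

\begin{proof}
A term takes an integer value at an integer valuation, and so does a constant
term at any valuation. A non-constant term $f$ has a coefficient of absolute
value at least~$1$. Each line parallel to the corresponding axis meets
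$\{0<f<\delta\}$ in length at most~$\delta$.
\end{proof}

\begin{proposition}\label{prop:edge}
Let $N$ be a regular set of paths, $e$ an edge and $Q\subseteq D$ a polyhedral
set.
\begin{enumerate}
\item If $\A$ is tame and $Q\subseteq\All(N)$, then $Q\cap\Some(Ne)$ is
polyhedral and computable.
\item If $\A$ is bounded and $N$ has bounded error on $Q$, then
$Q\cap D_\delta\cap\Some(Ne)$ is polyhedral and computable.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that a timing of $\pi$ has error at most $a$ at $u$, and ends with all
the clocks of $X_e$ at most~$b$. Firing $e$ without delay shows that
\begin{equation}\label{eq:append}
\err(\pi e,u)\le a+c\,\bigl(b+\max_f|f(u)|\bigr),
\end{equation}
where $c$ is the number of atoms checked by the last step. In case~(1), tameness
and~\eqref{eq:append} with $a=0$ show that $Ne$ has bounded error on $Q$, and
Theorem~\ref{thm:acc} applies.

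For~(2), let the integer $M$ bound the absolute values of all terms on~$D$.
Split $Q\cap D_\delta$ into finitely many polyhedral parts, on each of which
every lower-bound term is either always at least $\delta$ or always at most~$0$.
Fix one part $Q'$, and call the terms of the first kind \emph{positive}.

Let $\pi\in N$ have length~$m$. Call an interval of indices $[i,j]$ \emph{long}
if step $j$ checks a lower atom with a positive term on a clock last reset at
step~$i$. Let $r$ be the earliest of the last resets of the clocks of $X_e$,
with $r=m$ if $X_e=\emptyset$. Put $h=\lfloor M/\delta\rfloor$. Let $N'$ be the
set of $\pi\in N$ for which $[r,m]$ contains at most $h$ pairwise disjoint long
intervals. It is regular: to recognise $N\setminus N'$, an automaton guesses a
clock of $X_e$, its last reset, and $h+1$ successive disjoint long intervals
from there on.

If $\pi e$ is feasible at some $v\in Q'$ with timing $t$, then $t_m-t_r\le M$,
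and each long interval lasts at least~$\delta$. So $\pi\in N'$. Hence
$Q'\cap\Some(Ne)=Q'\cap\Some(N'e)$, and by Theorem~\ref{thm:acc} it suffices to
show that $N'e$ has bounded error on~$Q'$.

Let $u\in Q'$, let $\pi\in N'$, and let $t$ be any timing of~$\pi$. Among the
long intervals inside $[r,m]$, repeatedly select the least right endpoint and
discard the intervals that contain it. The intervals that supply these endpoints
are pairwise disjoint, so at most $h$ indices are selected. Together with $r$,
they form a set $R$ of at most $h+1$ indices that meets every long interval not
contained in~$[0,r]$. Let
\[
W=[0,t_r]\cup\bigcup_{i\in R}[t_i-M,\;t_i+M],
\]
and let $t'_j$ be the length of $W\cap[0,t_j]$. Then $t'$ is a timing with
$t'_m-t'_r\le2M(h+1)$.

No atom contributes more error at $u$ under $t'$ than under~$t$. For upper
atoms, this is because durations do not increase. Lower atoms whose term is not
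positive contribute nothing. For a long interval $[i,j]$, the choice of $W$
gives $t'_j-t'_i\ge\min(t_j-t_i,M)$, while the term is at most~$M$.

We choose $t$ with error at most $\err(\pi,u)+1$, and apply~\eqref{eq:append} to
$t'$ with $b=2M(h+1)$. Since $N$ has bounded error on $Q'$, so does~$N'e$.
\end{proof}

\section{Parametric algorithms beyond integer completeness}\label{sec:algos}

For reachability and unavoidability, we assume that $\A$ is bounded and that no
edge leaves~$G$. Deleting such edges changes neither problem. Let $Z$ be the
finite set of integer valuations of~$D$.

\begin{definition}[hulls and covered valuations]
For $k\in\N$, the \emph{$k$-hull} of a path $\pi$ is
\[
H_k(\pi)=\Conv\{z\in Z\mid\err(\pi,z)\le k\}.
\]
A valuation $v$ is \emph{$k$-covered} if $v\in H_k(\pi)$ for every
$\pi\in\Paths(v)$.
\end{definition}

The set $H_0(\pi)$ contains the integer hull $\Conv(\Val(\pi)\cap Z)$. In
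particular, integer valuations are $k$-covered for every~$k$. The hulls of a
fixed path grow with $k$, and they eventually equal $\Conv(Z)=D$.

\paragraph{Principle of the first two algorithms.}
Partition $D$ into finitely many polyhedral \emph{cells}, on each of which the
family $\{S\subseteq Z\mid v\in\Conv(S)\}$ is constant. For $v$ in a cell $C$,
the set
\[
N_C=\{\pi\mid v\in H_k(\pi)\}
=\bigcup_{S\subseteq Z,\ v\in\Conv(S)}\ \bigcap_{z\in S}N_{z,k}
\]
does not depend on~$v$. It contains the empty path. By Lemma~\ref{lem:error}, it
is effectively regular, and its paths have error at most $k$ throughout~$C$. We
apply Section~\ref{sec:acc} to each cell.

\subsection{Parametric reachability}

Define
\[
K_k=\bigcup_{\pi\text{ ending in }G}\bigl(\Val(\pi)\cap H_k(\pi)\bigr).
\]
There is no bound on the length of $\pi$, and $\pi$ need not be feasible at any
integer valuation.

\begin{theorem}\label{thm:EF}
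Let $\A$ be a bounded PTA and $k\in\N$.
\begin{enumerate}
\item Termination: $K_k$ is polyhedral and computable.
\item Soundness: $G$ is reachable at every valuation of~$K_k$.
\item Completeness: $K_0$ contains the integer hull of $\Val(\pi)$ for every
path $\pi$ ending in $G$, hence all integer solutions. Moreover
$K_0\subseteq K_1\subseteq\cdots$, and each such $\Val(\pi)$ is contained in
$K_k$ for all large~$k$.
\item Outer approximation: for each rational $\delta\in(0,1]$, one can compute
$K'$ such that the pair $(K_k,K')$ is sound and its unknown set contains no
$k$-covered valuation of~$D_\delta$. In particular, it contains no integer
valuation.
\end{enumerate}
\end{theorem}

\begin{proof}
For a cell $C$, let $N$ be the set of paths of $N_C$ that end in~$G$. Then
$K_k\cap C=C\cap\Some(N)$, so Theorem~\ref{thm:acc}(1) gives~(1). Items (2)
and~(3) follow from the definition of $K_k$ and the properties of the hulls
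noted above.

For~(4), let $N_{C,e}$ be the regular set of $\pi\in N_C$ such that $\pi e$ is a
path outside~$N_C$. A valuation $v\in C$ is not $k$-covered iff some path
outside $N_C$ is feasible at~$v$. By considering a shortest such path, this
holds iff $v\in\Some(N_{C,e}\,e)$ for some edge~$e$. So
Proposition~\ref{prop:edge}(2) computes the set $Y$ of $k$-covered valuations
of~$D_\delta$. A $k$-covered valuation at which $G$ is reachable belongs
to~$K_k$. We can therefore take $K'=Y\setminus K_k$.
\end{proof}

\begin{example}\label{ex:EF}
In the running example, let $G=\{\ell_1\}$ and $j\ge3$. Firing all the edges of
$a^jb$ at date $0$ gives error $1$ at $p=0$. Firing them all at date $1$ gives
error $2$ at $p=1$. So $H_2(a^jb)=[0,1]$, and $K_2=(0,\frac13]$ is the exact
solution. This solution has no integer point, so even the empty set is
integer-complete. The output of \RIEF{} is a finite union of sets $\Val(\pi)$,
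however the constants are rescaled. It therefore always misses an interval next
to~$0$.
\end{example}

\subsection{Parametric unavoidability}

Here the acceleration theorem provides a depth at which the exploration can
stop.

\begin{theorem}\label{thm:AF}
Given a bounded PTA and $k\in\N$, one can compute polyhedral sets $K,K'$ such
that:
\begin{enumerate}
\item Soundness: the pair $(K,K')$ is sound for the unavoidability of~$G$.
\item Completeness: $K\cup K'$ contains every $k$-covered valuation, hence every
integer valuation.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a cell $C$, and compute $d$ by Theorem~\ref{thm:acc}(2) for $N_C$ and~$C$.
Consider the following subsets of~$C$.
\begin{itemize}
\item $\mathit{Dead}$: some run with fewer than $d$ steps ends outside $G$ and
admits no further step.
\item $\mathit{Long}$: some path of length $d$ is feasible.
\item $\mathit{Inf}$: some path of $N_C$ of length $d$ is feasible.
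\end{itemize}
Each involves finitely many paths and is defined by a formula of linear real
arithmetic. So each is a computable polyhedral set. Put
\[
K\cap C=C\setminus(\mathit{Dead}\cup\mathit{Long}),\qquad
K'\cap C=\mathit{Dead}\cup\mathit{Inf}.
\]

Let $v\in C$ be rational. If $v\in K$, every run has fewer than $d$ steps, and
every maximal run ends in~$G$. If $v\in\mathit{Dead}$, some maximal run ends
outside~$G$. If $v\in\mathit{Inf}$, then $\Paths(v)$ is infinite by the choice
of $d$, and Property~\ref{p:region} gives an infinite run. In the last two cases
the run never visits $G$, since no edge leaves~$G$. This proves~(1).

If $v\in C$ is $k$-covered, then $\Paths(v)\subseteq N_C$. So
$v\in\mathit{Long}$ implies $v\in\mathit{Inf}$, which proves~(2).
\end{proof}

\subsection{Parametric traces preservation}

For this problem the hulls are not needed. The reference valuation provides a
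regular set of paths, and these paths have error $0$ at every valuation with the
same feasible paths. Let
\[
[v_0]=\{v\in D\mid\Paths(v)=\Paths(v_0)\}.
\]

\subsubsection{The algorithm}

If $\A$ is tame, take $Y=D$. If $\A$ is bounded, take $Y=D_\delta$. Given a
rational $v_0\in D$:
\begin{enumerate}
\item Compute an automaton for $N=\Paths(v_0)$, by Property~\ref{p:region}.
\item Compute $Q=Y\cap\All(N)$, by Proposition~\ref{prop:all}.
\item For each edge $e$, let
$N_e=\{\pi\in N\mid\pi e\text{ is a path outside }N\}$. Compute
$Q_e=Q\cap\Some(N_e\,e)$, by Proposition~\ref{prop:edge}.
\item Return $Q\setminus\bigcup_eQ_e$.
\end{enumerate}

\subsubsection{Termination and completeness}

\begin{proposition}\label{prop:class}
In both cases, the algorithm terminates and returns $[v_0]\cap Y$.
\end{proposition}

\begin{proof}
Each $N_e$ is regular, and $Q\subseteq\All(N)\subseteq\All(N_e)$. In particular
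the paths of $N_e$ have error $0$ on~$Q$. So the relevant item of
Proposition~\ref{prop:edge} applies. A valuation $v\in Y$ is in $Q$ iff
$N\subseteq\Paths(v)$. If this inclusion is strict, a shortest path of
$\Paths(v)\setminus N$ belongs to some~$N_e\,e$. Conversely, no path of $N_e\,e$
is in~$N$.
\end{proof}

\begin{theorem}\label{thm:TP}
Let $\A$ be a PTA without twins, let $v_0\in D$ be rational, and let
$T=\{v\in D\mid\Traces(v)=\Traces(v_0)\}$.
\begin{enumerate}
\item If $\A$ is bounded, then $T\cap D_\delta$ is polyhedral and computable for
each rational $\delta\in(0,1]$. Hence, for each rational $\varepsilon>0$, one can
compute a sound pair $(K,K')$ with $v_0\in K$ whose unknown set has volume at
most $\varepsilon$ and contains no integer valuation.
\item If $\A$ is tame, bounded or not, then $T$ is polyhedral and computable.
\end{enumerate}
\end{theorem}

\begin{proof}
Without twins we have $T=[v_0]$, so Proposition~\ref{prop:class} applies. For
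the pair, take $K=(T\cap D_\delta)\cup\{v_0\}$ and $K'=D_\delta\setminus T$,
with $\delta$ chosen by Lemma~\ref{lem:volume}.
\end{proof}

Item~(1) is also exact when $D_\delta=D$. This happens for instance when each
lower-bound term is a constant, or a parameter whose range starts at $1$ or
above. In this case and in case~(2), one can decide whether a second valuation
has the same finite traces as~$v_0$.

\begin{remark}
For a bounded PTA with twins, take $v_0$ together with the sets
$[z]\cap D_\delta$, for all $z\in Z$ with $\Traces(z)=\Traces(v_0)$. This test
is decidable by Property~\ref{p:region}. The result is sound and
integer-complete.
\end{remark}

Proposition~\ref{prop:class} also yields exact reachability synthesis for some
unbounded PTAs.

\begin{corollary}
Let $\A$ be tame. Suppose that the set of feasible paths that do not visit $G$
takes finitely many values as $v$ ranges over the rational points of~$D$. Then
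the set of valuations at which $G$ is reachable is polyhedral and computable.
\end{corollary}

\begin{proof}
We may assume that the initial location is not in~$G$. Deleting the edges that
enter $G$ gives a tame PTA~$\A^-$. While the classes computed so far do not
cover $D$, pick a rational $v_0$ outside them and compute its class $[v_0]$
in~$\A^-$. By assumption, this stops. For each class $Q$, with set of paths $N$,
apply Proposition~\ref{prop:edge}(1) in $\A$ to each edge entering~$G$. The
union of the results is the solution.
\end{proof}

\subsubsection{Example}

\begin{example}\label{ex:RITP}
The running example is tame and has no twins. For the reference valuation $p=1$,
the feasible paths are the~$a^j$. Our algorithm finds $Q=[0,1]$ and
$Q_b=(0,\frac13]$, and returns $T=\{0\}\cup(\frac13,1]$.

Consider now \RITP{} \cite[Section~4.3]{ALR26} on the same input. The clocks
never exceed $1$, so extrapolation has no effect. The symbolic state after $a^j$
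is
\[
C_j:\quad 0\le x\le p\le1,\quad x\le y\le1,\quad y-x\le jp .
\]
The integer points $(p,x,y)$ of $C_0$ are $(0,0,0)$, $(1,0,0)$ and $(1,1,1)$.
For $j\ge1$, the only additional one is $(1,0,1)$. So $C_1$ and $C_2$ have the
same integer hull, and \RITP{} does not expand~$C_2$. The edge $b$ has no
successor from $C_0$ or $C_1$, and the three integer hulls all project
onto~$[0,1]$. Thus \RITP{} returns $[0,1]$. This set is not sound, since $aaab$
is feasible at $p=\frac13$.
\end{example}

\section{Limits of terminating synthesis}\label{sec:limits}

We first show that $D_\delta$ cannot be replaced by $D$ in
Theorem~\ref{thm:TP}(1).

\begin{example}
Let $p\in[0,1]$. Take an initial location with no invariant, a loop with guard
$x=p$ that resets $x$, and an edge to a second location with guard
$x=0\wedge y=1$. This edge can be fired after $j$ loops iff $jp=1$. For the
reference valuation $0$, we get $T=[0,1]\setminus\{1/j\mid j\ge1\}$. No
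polyhedral set has the same rational points.
\end{example}

Next, the volume guarantee extends neither to the other two problems nor to PTAs
with twins. The reduction stores counters as multiples of $p$ modulo $1$, an
idea that goes back to Miller~\cite{Mil00}.

\begin{theorem}\label{thm:limits}
Consider bounded PTAs with three clocks, one parameter and $D=D_1=[1,2]$. For
each of the following problems, no algorithm always returns a sound pair whose
unknown set has volume less than~$1$:
\begin{enumerate}
\item reachability, even for tame PTAs without twins;
\item unavoidability, even for tame PTAs without twins;
\item traces preservation, when twins are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the halting problem for deterministic two-counter machines
started with both counters at zero~\cite{Min67}. Their steps are increments,
zero tests, and decrements of a counter just tested to be non-zero. We assume
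that the first step is an increment. After each increment, we insert a test of
the same counter whose zero branch leads to a sink.

The PTA has clocks $z,x_1,x_2$ and one location per step. The sink and the
halting location have no invariant and no outgoing edge, and $G$ consists of the
halting location. Every other location has, for each clock $y$, the invariant
$y\le1$ and a loop with guard $y=1$ that resets $y$, with the following changes.
\begin{itemize}
\item For an increment of counter $i$, there is no loop for $x_i$, and its
invariant is $x_i\le p$. The exit edge has guard $x_i=p$ and resets~$x_i$.
\item A decrement is the same, with $3-p$ in place of~$p$.
\item For a test of counter $i$, there is no loop for~$z$. The zero exit has
guard $z=1\wedge x_i=0$, and the other exit has guard $z=1\wedge0<x_i<1$.
Neither resets a clock.
\end{itemize}
Each edge has its own action. The PTA is tame and has no twins, and $D_1=D$.

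Let $p$ be rational, with denominator $b$ in lowest terms. Call \emph{phase} of
a clock the date of its last reset, modulo~$1$. Loops preserve phases. So $z$
has phase $0$, and $x_i$ has phase $c_ip$, where $c_i$ is the number of
increments minus the number of decrements of counter~$i$. When $z=1$, we thus
have $x_i\equiv-c_ip\pmod1$. The zero exit therefore requires that $b$ divides
$c_i$, and the other exit requires that it does not. Hence every run follows the
machine until a counter reaches $b$, after which it can only move on to the
sink. This argument does not use the invariants.

Every maximal run leaves each step location that it enters. Indeed, all clocks
are at most $1$ after an exit edge, so the next invariant holds. When time
passes until a clock meets its invariant bound, a loop or an exit is enabled.
Finally, a stay lasts at most two time units, during which only finitely many
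loops can fire.

So $G$ is reachable iff it is unavoidable, iff the machine halts with all
counter values below~$b$. Only finitely many rationals of $[1,2]$ have a given
denominator. The set of rational solutions is therefore cofinite if the machine
halts, and empty otherwise. For a sound pair, $K'$ has volume $0$ in the first
case and $K$ has volume $0$ in the second. If the unknown set has volume less
than $1$, the machine thus halts iff $K$ has positive volume. This proves (1)
and~(2).

For~(3), remove the invariants and add $z\le1$ to the guard of each edge
entering~$G$. Give every other edge a twin with guard $z>1$ and no reset. By
waiting and then using the twins, every trace of the location graph that avoids
$G$ is obtained at every valuation. Once $z>1$, the clock $z$ is never reset, so
a run that reaches $G$ uses no added edge. Hence $G$ is reachable at the same
rational valuations as before. It is unreachable at $p=1$, where $b=1$. So $p$
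has the same traces as the reference valuation $1$ iff $G$ is unreachable
at~$p$. The set of rational solutions is finite if the machine halts, and is the
set of all rationals of $D$ otherwise. We conclude as above.
\end{proof}

In particular, the sets $K_k$ of Theorem~\ref{thm:EF} converge to the solution,
but one cannot in general compute a $k$ that achieves a prescribed volume.

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary}

The parameter constraints of a regular set of paths have a computable polyhedral
intersection. Their union is also polyhedral and computable on any polyhedral
set where the paths have bounded error. For reachability in bounded PTAs, this
places integer completeness at the first level of a hierarchy of computable
sets. For unavoidability in bounded PTAs, it gives two-sided approximations. For
the preservation of finite traces in PTAs without twins, it gives synthesis up
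to any volume in the bounded case, and exact synthesis in the tame case.

\subsection{Future works}

Our procedure enumerates down-sets and calls a limitedness test on each of them.
Its complexity is open, and a practical version would need to build the bases
directly. It would also be interesting to extend Theorem~\ref{thm:TP} to the
maximal traces of~\cite{ALM20}, which record deadlocks as well.

\end{document}
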